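# State Tracking at Arbitrarily Weak Coupling: Constructions and a Precision Lower Bound for ADPTNet

Claude

*Autonomous unpublished manuscript*

## Abstract

ADPTNet conjugates a fixed diagonal recurrence by a state-dependent rotation through an angle of at most $\beta$. Its guarantees on timescales and parallel evaluation call for small $\beta$, while its reported successes in state tracking call for large $\beta$. This work shows that a small $\beta$ can be paid for with width and precision, and that width alone is not enough. The setting is one layer with orthogonal key and value matrices, real eigenvalues in $[-1,1]$, no positional encoding, state norms bounded above and below, and an unrestricted readout. For every $0<\beta\le1$, any finite automaton with two input letters can be tracked at all lengths, under small noise, with width polynomial in $1/\beta$ and $O(\beta^{-6})$ bits of precision. This includes the $S_5$ word problem on two generators. Conversely, for sufficiently small $\beta$, a non-solvable automaton requires $\exp\big(\tfrac1{10}\sqrt{\ln(1/\beta)}\big)$ bits at every width. If a ReLU precedes the key and value projections, $O(\log^2(2/\beta))$ bits suffice over any alphabet, which separates the two versions of the architecture.

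**Keywords:** State Space Models · State Tracking · Weak Coupling · Dynamical Systems · Finite Automata

## 1 Introduction

Diagonal State Space Models (SSMs) are easy to parallelise and have transparent timescales, but they are poor at following the state of a finite automaton [2, 4]. Non-linear Recurrent Neural Networks (RNNs) have the opposite profile. ADPTNet, introduced by Stan and Rhodes [1], interpolates between the two with one parameter, the coupling $\beta$. At $\beta=0$ it is a diagonal SSM, and for small $\beta$ its Jacobian stays within $O(\beta)$ of the prescribed diagonal. This underlies both its Lyapunov bounds and its parallel solver, Conv-DEER.

The state-tracking evidence in [1] comes from a different regime. On the $S_5$ word problem, no reported configuration with $\beta\le0.5$ exceeds $2.5\%$ accuracy at twice the training length. The best results use $\beta=4$, where the singular value tolerance $8\beta\lambda_{\max}$ of [1, Lemma 1] is uninformative. Even there, placing a ReLU before the key and value projections raises accuracy at length 32 from $49.2\%$ to $100\%$.

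These observations leave three questions. Is there a threshold in $\beta$ below which state tracking is impossible? If not, what does a small $\beta$ cost? Does the ReLU change that cost?

**Contributions** In the setting of Section 2, this work provides the following answers.

1. **There is no threshold** (Theorem 1). For every $0<\beta\le1$, one plain layer with eigenvalues in $(0,1)$ robustly tracks any given two-letter automaton at all lengths. It needs no element-wise activation, gate or external clock.
2. **Non-solvable tracking lies beyond all orders in $\beta$** (Theorem 2). At any width, a plain layer maps two words with different outcomes to states whose distance vanishes faster than every power of $\beta$.
3. **The ReLU provably helps** (Theorem 3). With it, a polylogarithmic number of bits suffices over any alphabet. Theorem 2 excludes this for plain layers on non-solvable automata.

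## 2 Background

### 2.1 ADPTNet Recurrence Rule

A layer starts from a chosen state $x_0$ and reads letters $\sigma_t$ by

$$
x_t=f(x_{t-1})+b_{\sigma_t},\qquad f(x)=Q\Lambda Q^\top x,\qquad Q=e^{\beta(kv^\top-vk^\top)},\qquad k=\frac{K\tilde x}{\|\tilde x\|},\quad v=\frac{V\tilde x}{\|\tilde x\|}. \tag{1}
$$

Here $K,V$ are orthogonal and $\Lambda$ is diagonal with entries in $[-1,1]$. The layer is *plain* if $\tilde x=x$, and a *ReLU layer* if $\tilde x=\mathrm{ReLU}(x)$. Orthogonality is the assumption used in the analysis of [1]. A real spectrum without positional encoding is the setting of its $S_5$ experiments.

### 2.2 State Tracking

Fix a deterministic finite automaton with state set $\mathcal Q$, all of whose states are reachable. Its transition monoid $\mathcal M$ consists of the maps $\mathcal Q\to\mathcal Q$ induced by words, multiplied in reading order. The automaton is *non-solvable* if $\mathcal M$ contains a non-solvable group.

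Fix $R\ge2$. A layer *tracks the automaton with margin $\mu$* if two conditions hold:

- every reachable state satisfies $1/R\le\|x\|\le R$;
- any two words, of any lengths, that lead to different automaton states lead to layer states at distance at least $\mu$.

Tracking is *robust* if both conditions survive an arbitrary perturbation of norm at most $\mu$ at every step. The quantity $\log_2(1/\mu)$ is called the number of *bits*. No restriction is placed on the readout.

Norms are Euclidean or the induced operator norms. Implied constants may depend on the automaton and on $R$, but never on $\beta$ or the width.

## 3 Related Work

### 3.1 State Tracking in Recurrent Models

Merrill et al. [2] established circuit-complexity limits for SSMs, and Grazzi et al. [3] identified the role of negative eigenvalues. Shakerinava et al. [4] proved that one diagonal layer at finite precision tracks only Abelian groups. Heo et al. [5] bounded the resulting approximation errors in terms of depth. These results concern updates that are affine in the state.

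With strong feedback, RNNs simulate all finite automata [6], and a single state-dependent rotation block already decides every finite group [7]. Chung et al. [8] study which non-linearities correct accumulated errors. The question here is what remains possible when the non-linearity has the fixed form (1) and its strength tends to zero.

### 3.2 Origins of the Techniques

The constructions use three established ideas: feedback around a fading-memory filter [9], amplification along a feed-forward chain [10], and finite orthogonal dilations of contractions [11]. Theorem 3 also uses the familiar binary tree of partial products [12].

The lower bound adapts the repeated substitution that Dudík and Schulman [13] used to build words with equal subsequence counts, and its rate has the same form as theirs. It relies on the pigeonhole solution of the Prouhet–Tarry–Escott problem [14] and on commutators in perfect groups, as in Barrington's theorem [15]. The analytic step (Lemma 5) is related in spirit to Neishtadt's averaging theorem [16]. It must hold uniformly over widths and spectra, so it cannot assume any separation of timescales.

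## 4 Methods

Sections 4.1 and 4.2 prepare the constructions, and Sections 4.3 and 4.4 prepare the lower bound. Auxiliary symbols are reused between these two parts.

### 4.1 ADPTNet Normal Form

If the input places a unit vector in coordinates that are immediately forgotten, the rotation acts on the remaining, much smaller, coordinates as a programmable coupling matrix.

**Lemma 1.** *Let $0<\beta\le1$ and $\Gamma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $0<\lambda_i<1$. Let $N_0,N_1$ satisfy $\|\Gamma^{-1}N_j\|\le\beta/80$, and let $\ell$ be a linear form with $\|\ell\|\le2$. Assign to each letter $\sigma$ a bit $\bar\sigma$ and a vector $b'_\sigma\in\mathbb R^d$. Let $r>0$ be below an absolute constant and $0<\nu\le r^2$.*

*There is a layer of either type, with width $O(d\log(1/\nu))$ and eigenvalues in $(0,1)$, whose state contains a block $z\in\mathbb R^d$ with the following property. The values $z_0,\bar\sigma_0$ can be prescribed. Under perturbations of norm at most $\nu$, and as long as $\|z_t\|\le r$, the state is within $2r$ of a coordinate vector $c_{\bar\sigma_t}$, and*

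$$
z_{t+1,i}=\lambda_iz_{t,i}+\sum_{j=0,1}\Big(\mathbf 1[\bar\sigma_t=j]\,\big(1+\ell(\tilde z_t)\big)+O\big(\tfrac{r^2}{\beta\lambda_i}\big)\Big)(N_j\tilde z_t)_i+(b'_{\sigma_{t+1}})_i+O(\nu). \tag{2}
$$

*Proof.* Put $\alpha=\beta/20$ and $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Let $\xi^0,\xi^1$ be the columns of $\alpha(e^{-\beta\Omega}-I)^{-1}$. Their norms equal $\alpha/(2\sin(\beta/2))\le0.053$. On $E_0=\mathrm{span}(c_0,c_1)\oplus\mathbb R^d$ define, for $j=0,1$,

$$
\hat W_jc_i=\xi^i_jc_i,\qquad \hat W_jz=\alpha^{-1}\Gamma^{-1}N_jz+\ell(z)(\xi^0_jc_0+\xi^1_jc_1).
$$

Each $\hat W_j$ has norm at most $0.4$, so $\hat W=[\hat W_0\ \hat W_1]:E_0^2\to E_0$ is a contraction.

Let $E_1,\dots,E_n$ be copies of $E_0^2$, with $n=\lceil\log_2(1/\nu)\rceil$. The map $u\mapsto(\hat Wu,(I-\hat W^\top\hat W)^{1/2}u)$ is an isometry. Its two halves are isometries $W_0,W_1:E_0\to E_0\oplus E_1$ with orthogonal ranges. Extend $W_j$ to an orthogonal matrix by sending $E_i$ identically onto $E_{i+1}$ for $1\le i<n$, and $E_n$ onto the orthogonal complement of $W_jE_0$ in $E_0\oplus E_1$.

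Set $K=W_0$, $V=W_1$ and $b_\sigma=c_{\bar\sigma}+b'_\sigma$. Let $\Lambda$ equal $\Gamma$ on $\mathbb R^d$ and $\nu$ elsewhere. Replacing the entries $\nu$ by zero changes $f$ by at most $2\nu$ when $\|x\|\le2$. They may therefore be treated as zero, with perturbations of norm $3\nu$.

The induction hypothesis is

$$
x=c_{\bar\sigma}+z+e,\qquad e\perp\mathbb R^d,\qquad \|e\|\le C_1r^2,\qquad \|e_{E_i}\|\le2^{-i}+6\nu\quad(i\ge1).
$$

It holds initially with $e=0$. It implies the same decomposition for $\tilde x$, with $\tilde z$ in place of $z$. Hence $\|\tilde x\|^2=1+O(r^2)$ and $\langle k,v\rangle=O(r^2)$.

With $U=[k\ v]$, expanding the exponential gives $Q=I+U\Theta U^\top$, where

$$
\Theta=\sum_{i\ge1}\frac{\beta^i}{i!}\,\Omega(U^\top U\Omega)^{i-1}=e^{\beta\Omega}-I+O(r^2).
$$

Since $\langle W_j\tilde x,x\rangle=\xi^{\bar\sigma}_j(1+\ell(\tilde z))+O(r^2)$, it follows that

$$
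Q^\top x=x+\sum_jp_jW_j\tilde x,\qquad p_j=\alpha\,\mathbf 1[\bar\sigma=j]\,(1+\ell(\tilde z))+O(r^2).
$$

The $\mathbb R^d$-component of $W_j\tilde x$ is $\alpha^{-1}\Gamma^{-1}N_j\tilde z+O(\nu)$, because only the $E_n$-component of $e$ can contribute to it. Therefore

$$
y:=\Lambda Q^\top x=\Gamma z+\sum_j\frac{p_j}{\alpha}N_j\tilde z+O(\nu)
$$

lies in $\mathbb R^d$ and has norm $O(r)$. Consequently $\langle W_j\tilde x,y\rangle=O(r^2)$, and

$$
f(x)=Qy=y+\sum_jp'_jW_j\tilde x,\qquad p'_j=O(r^2).
$$

For small $r$, this last constant does not depend on $C_1$. The $\mathbb R^d$-component gives (2). The remaining component is $O(r^2)$, which fixes $C_1$. Its part in $E_{i+1}$, including the perturbation, is at most $\frac12\|e_{E_i}\|+3\nu$ for $i\ge1$. This closes the induction. ∎

### 4.2 Circuits and Amplifiers

Rescaling coordinates makes feed-forward connections arbitrarily weak, at the cost of shrinking the signals. Slow signals can then be restored by a long, weakly coupled chain.

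Let $T=O(\beta^{-4})$ be a power of 16 that is large in terms of the automaton and satisfies $\gamma:=T^{-1/4}\le\beta/1000$. Let $\varepsilon=T^{-c}$ for a constant $c\ge10$, and let $\rho=\varepsilon^5$.

A *circuit* is a set of nodes carrying real values. A *signal* is a linear combination of these values, or of their positive parts in the ReLU case. One signal $Y$ is distinguished. Each node has an eigenvalue $\lambda\in[\varepsilon,1)$, a bias $b(\sigma)$, and two input signals $s^0,s^1$. Unless stated otherwise, the bias is zero and the two inputs coincide. The value of the node obeys

$$
\zeta_{t+1}=\lambda\zeta_t+(1+\rho Y_t)\,s_t^{\bar\sigma_t}+b(\sigma_{t+1})+O(\varepsilon^3\rho)\big(1+|s^0_t|+|s^1_t|\big). \tag{3}
$$

An *amplifier* is a line of nodes with eigenvalue $1-\gamma$, each receiving $\gamma$ times its predecessor. Only its last node, the output, is read from outside. All other nodes are *ordinary*, and only ordinary nodes feed amplifiers from outside.

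The ordinary nodes must form an acyclic graph, except that a node with eigenvalue $\varepsilon$ may feed itself with weight $\varepsilon^2$. The *depth* of an ordinary node is the largest number of distinct nodes on a path in this graph that ends there.

Put $h_*=\log_2\rho^{-3}=O(\log T)$. The *height* $h_i$ of an ordinary node is $h_*$ times its depth. The height of an amplifier node is its distance from the output.

**Lemma 2.** *Consider a circuit with at most $T^2$ nodes, $O(1)$ amplifiers and weights of modulus at most $\rho^{-2}$. Suppose $Y$ combines at most two amplifier outputs with coefficients in $[0,1]$. Suppose every connection from an ordinary node into an amplifier raises the height by at least $h_*$. Put $\nu=\rho^32^{-\max h_i}$.*

*Then a layer of width $O(T^2\log(1/\nu))$, with eigenvalues in $(0,1)$, realises (3) under perturbations of norm $\nu$, as long as amplifier nodes stay $O(1)$ and ordinary nodes stay below $\rho^{-2}$ in modulus. If these bounds always hold, and the automaton state can be recovered from $\bar\sigma_t$ and the node values known to within $\rho$, then the layer tracks robustly with margin $\nu$.*

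*Proof.* Set $z_i=\rho2^{-h_i}\zeta_i$ and $\ell(\tilde z)=\rho Y$. Positive rescaling commutes with ReLU. There are three contributions to $\Gamma^{-1}N_j$:

- the amplifier links form a weighted shift of norm $2\gamma/(1-\gamma)\le3\gamma$;
- the self-connections contribute at most $\varepsilon$;
- every other weight is multiplied by at most $\rho^3$, so these contribute at most $T^2\rho/\varepsilon\le\varepsilon$.

The total is below $\beta/80$. The bounds on the nodes give $\|z\|=O(\rho)$, since the scale factors along an amplifier are geometric. Lemma 1 with $r=O(\rho)$ now gives (3), because $r^2/(\beta\varepsilon)=O(\varepsilon^3\rho)$ and the rescaled noise is $O(\rho^2)$.

Finally, two layer states within distance $\nu$ have the same bit $\bar\sigma_t$, and their node values differ by at most $\rho^2$. ∎

**Lemma 3.** *Suppose $|Y_t|\le2$, and write $\|s\|_*=1+\sup|s_t|$, the supremum being over the inputs so far. The following estimates are preserved by (3).*

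*(a) A node with eigenvalue $\varepsilon$, called a* delay*, has value $s_{t-1}^{\bar\sigma_{t-1}}+O(\varepsilon\|s\|_*)$.*

*(b) In a plain circuit, two ordinary nodes produce the signal $Y_{t-1}s_{t-2}+O(\varepsilon\|s\|_*)$.*

*(c) An amplifier stays within $O(\varepsilon)$ of the ideal line in which mass advances one node per step with probability $\gamma$, provided its inputs and ideal values are $O(1)$. In the ReLU case, the ideal values must be non-negative.*

*Proof.* Part (a) follows directly from (3).

For (b), take a node $u$ with eigenvalue $\varepsilon$ and input $s+\varepsilon^2u$, and a node $u'$ with eigenvalue $\varepsilon+\varepsilon^2$ and input $s$. The signal $w=(u-u')/(\varepsilon^2\rho)$ satisfies

$$
w_{t+1}=(\varepsilon+\varepsilon^2)w_t+Y_tu_t+O(\varepsilon\|s\|_*),
$$

and $u_t=s_{t-1}+O(\varepsilon\|s\|_*)$.

For (c), each of at most $T^2$ nodes makes an error $O(\rho)$ per step. A unit of mass spends expected time at most $1/\gamma$ at any node, so the total error is $O(\rho T^2/\gamma)=O(\varepsilon)$. The same comparison applies with ReLU, which is 1-Lipschitz. ∎

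In particular, an ideal amplifier of length $L$ whose first node receives $\gamma s$ has output $\mathbb E\,s_{t-\tau}$. Here $\tau$ is the time of the $L$-th success in independent trials of probability $\gamma$. This is called *passing $s$ through* the amplifier.

### 4.3 Balanced Words

**Lemma 4.** *Let $H$ be a finite perfect group with identity $e$, and let $r\ge1$. There are $m=\Theta(r^3)$ and words $u_h\in H^m$, one for each $h\in H$, with two properties. The product of $u_h$ is $h$. For each $a\in H$ and each polynomial $p$ of degree below $r$, the sum $\sum_{j:\,u_h[j]=a}p(j)$ does not depend on $h$.*

*Proof.* Let $n=8r^3$. The power sums of orders $0,\dots,r-1$ of a subset of $\{1,\dots,n\}$ take at most $(n+1)^{r^2}<2^n$ joint values. Two subsets therefore share them. Removing their intersection leaves disjoint non-empty sets $I,I'$ with equal power sums. Label them so that the least element $j_0$ of their union lies in $I$.

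For $a,b\in H$, form two words of length $2n+2$. Both have $b$ at position $2j_0-1$, $b^{-1}$ at position $2j_0+1$, and $a^{-|I|}$ at the end. The first has $a$ at the positions $2I$, and the second has $a$ at the positions $2I'$. All other letters are $e$. The products are $bab^{-1}a^{-1}$ and $e$, and the positions of each letter have equal power sums in the two words.

Every element of $H$ is a product of boundedly many commutators. List all pairs $(a,b)$ that many times, choose one of the two words for each entry, and concatenate. Any product $h$ can be obtained in this way. Equality of the power sums is preserved by translation. ∎

### 4.4 Slow Variation under a Repeated Word

Consider a plain layer whose reachable set $X$ lies in the shell $1/R\le\|x\|\le R$, with $\beta$ sufficiently small. Let $X_s$ be the complex $s$-neighbourhood of $X$, and put $s_0=1/(40R)$.

If $z$ is within $4s_0$ of a real point $x$ of the shell, then $|z^\top z|\ge0.79\|x\|^2$ and $\|z\|^2\le1.21\|x\|^2$. Hence

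$$
S(z)=\frac{Kzz^\top V^\top-Vzz^\top K^\top}{z^\top z}
$$

is holomorphic there, with norm below 4. So $f(z)=e^{\beta S}\Lambda e^{-\beta S}z=\Lambda z+O(\beta)$. Cauchy's estimate gives $Df=\Lambda+O(\beta)$ within $3s_0$ of the shell.

Let $F_w$ be the state map of a word $w$ with $|w|\le\beta^{-1/2}$. Since $F_w(X)\subseteq X$, the derivative bound shows that $F_w$ maps $X_s$ into $X_{1.1s}$ for $s\le2s_0$, with $\|DF_w\|\le1.1$. Moreover,

$$
F_w(z)=\Lambda^{|w|}z+c_w+g_w(z),\qquad c_w=\sum_t\Lambda^{|w|-t}b_{w_t}. \tag{4}
$$

Here $g_w=O(\sqrt\beta)$ on $X_{2s_0}$, so its first two derivatives are $O(\sqrt\beta)$ on $X_{s_0}$. Evaluating (4) on $X$ shows that $c_w=O(1)$.

Fix a perfect group $H$, put

$$
r=\Big\lceil\exp\big(\tfrac1{10}\sqrt{\ln(1/\beta)}\big)\Big\rceil,
$$

and take $m$ from Lemma 4. Set $\tau=10m$, $P=r^2\tau$, $N=rP$ and $n=2N+m$. All these numbers are $\beta^{-o(1)}$.

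The next lemma says that the first-order effect of changing one block, in the middle of a long repetition, depends almost polynomially on the position of that block.

**Lemma 5.** *Let $|w|$ be even with $n|w|\le\beta^{-1/2}$, and let $A=F_w$. For $z\in X_{s_0/4}$ put $y_j=A^j(z)$ and $\Psi_j=DA^{n-1-j}(y_{j+1})$. If $E$ is holomorphic and $O(1)$ on $X_{s_0}$, then on $N\le j<N+m$ the sequence $\Psi_jE(y_j)$ is within $O(10^{-r})$ of a polynomial in $j$ of degree below $r$.*

*Proof.* Let $\Delta$ be the forward difference. Call a sequence *$s$-slow* on an interval if all its differences of order $1\le i\le s$ within that interval have norm at most $r^{-3/2}\,i!\,\tau^{-i}$.

*Composition.* Suppose $y$ and $\Psi$ are $s$-slow on $[j,j+s]$, with $s\le r$. Let $G$ be holomorphic and bounded by $M$ on $X_{s_0}\times\{\|\Psi\|<2\}$. Then

$$
\|\Delta^sG(y_j,\Psi_j)\|\le M\,s!\,\tau^{-s}. \tag{5}
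$$

To see this, consider the Newton interpolant $\sum_{i\le s}\binom\theta i\Delta^iy_j$. For complex $|\theta|\le\tau+r$, its distance from $y_j$ is at most

$$
r^{-3/2}\sum_{i=1}^s(1+2r/\tau)^i=O(r^{-1/2}).
$$

The same holds for $\Psi$. The composition of $G$ with the interpolants is therefore holomorphic and bounded by $M$ on this disc. Its $s$-th difference at zero is an average of its $s$-th derivative over $[0,s]$, so Cauchy's estimate gives (5). If $G$ depends only on $y$, no assumption on $\Psi$ is needed.

*Smoothing.* The diagonal matrix $B=\Lambda^{|w|}$ has entries in $[0,1]$. Suppose $d_{j+1}=Bd_j+c+o_j$ with $\|o_j\|\le M$ for $0\le j\le P$. Then

$$
\|\Delta d_P\|\le\|d_P-d_0\|/P+4PM. \tag{6}
$$

Indeed, when $o=0$ one has $\Delta d_P=B^P(\sum_{j<P}B^j)^{-1}(d_P-d_0)$, and this diagonal matrix has norm at most $1/P$. Restoring $o$ changes $d_j$ by at most $jM$.

*Induction.* Suppose $y$ is $s$-slow on $[sP,n]$, which is vacuous for $s=0$. By (4), the bound (6) applies to $\Delta^sy$ with forcing $\Delta^sg_w(y)$. Together with (5), it bounds the differences of order $s+1$ on $[(s+1)P,n]$ by

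$$
s!\,\tau^{-s}\,O(1/P+P\sqrt\beta)=s!\,\tau^{-s-1}\,O(r^{-2}).
$$

Hence $y$ is $r$-slow on $[N,n]$.

Next, $\Psi_{j-1}=\Psi_jB+\Psi_jDg_w(y_j)$ and $\|\Psi_j\|\le1.1$. The same induction, applied to $\Psi^\top$ in reversed time, shows that $\Psi$ is $s$-slow on $[N,n-1-sP]$ for $s\le r$. Both sequences are thus $r$-slow on $[N,N+m-1]$.

By (5), the $r$-th differences of $\Psi_jE(y_j)$ on this interval are $O(r!\,\tau^{-r})$. The remainder in Newton's formula is at most $\binom mr$ times this quantity, which is $O((m/\tau)^r)=O(10^{-r})$. ∎

## 5 Results

### 5.1 State Tracking at Any Coupling

**Theorem 1.** *For every automaton over a two-letter alphabet and every $0<\beta\le1$, some plain layer with eigenvalues in $(0,1)$ tracks it robustly, with width polynomial in $1/\beta$ and $O(\beta^{-6})$ bits.*

The signal $Y$ will carry a clock of period $T$, with a much smaller data signal superimposed. Ordinary nodes multiply out each block of $T$ letters. Amplifiers restore the result while blurring it over only $o(T)$ steps, and the stored automaton state is updated once per block.

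*Proof.* Take $\bar\sigma=\sigma\in\{0,1\}$. Add a start state that ignores its first letter, so that $\sigma_0=0$ can serve as a dummy letter. Number the states from zero, beginning with this start state. Number the elements $a\in\mathcal M$ by $[a]\in\{0,\dots,|\mathcal M|-1\}$, with $[\mathrm{id}]=0$.

By Hermite interpolation there is a polynomial $\phi$, of degree at most a constant $m\ge1$, with

$$
\phi(q+|\mathcal Q|[a])=a(q),\qquad \phi'(q+|\mathcal Q|[a])=0
$$

for all $q,a$. Let $\Phi$ be the symmetric multi-affine polynomial in $m$ variables with $\Phi(x,\dots,x)=\phi(x)$. By symmetry, its gradient vanishes at the diagonal points corresponding to these codes.

Put $\delta=T^{-2m-9}$, $\varepsilon=\delta^2$ and $\omega=2\pi/T$. Let $L=\Theta(T\log T)$ be a multiple of $T$ with a sufficiently large constant, and let $J=L/(\gamma T)$, an integer. A quantity is *negligible* if it is smaller than every fixed power of $1/T$. The delay $\tau$ of an amplifier of length $L$ satisfies Chernoff's bound

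$$
\Pr(|\tau-JT|>T/20)\le\exp\big(-\Omega(\sqrt T/\log T)\big), \tag{7}
$$

which is negligible. In particular, $\chi=\mathbb Ee^{-i\omega\tau}$ has modulus at least $1/2$.

Let $a_n$ be the map induced by the letters at times $nT\le t<(n+1)T$, and let $q_n$ be the automaton state before them. For $n<0$ put $a_n=\mathrm{id}$ and $q_n=0$. Define $d_n=q_{n-J-1}+|\mathcal Q|[a_{n-J-1}]$. The invariant is

$$
Y_t=\cos\omega t+\delta D_t,\qquad |D_t|\le|\mathcal Q|(|\mathcal M|+4),\qquad |D_t-d_n|\le T^{-5}\ \text{ if }\ t-nT\in[0.3T,0.7T]. \tag{8}
$$

The circuit is described below under the assumption that (8) has held at all earlier times. One node with constant bias supplies the signal 1. Complex signals are pairs of real signals.

*Separating clock and data.* Define

$$
Z_t=\frac{e^{i\omega}(e^{i\omega}Y_{t-1}-Y_{t-2})}{i\sin\omega},\qquad \hat D_t=\frac{Y_{t-1}-2\cos\omega\,Y_{t-2}+Y_{t-3}}{\delta(2-2\cos\omega)}.
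$$

By (8), $Z_t=e^{i\omega t}(1+O(\delta T))$ and $\hat D_t=O(T^2)$. When $t-nT\in[0.4T,0.6T]$, also $\hat D_t=d_n+O(T^{-3})$.

Lemma 3(b), padded with two delays, produces $Y_{t-j}s_{t-4}$ for each $j=1,2,3$. Linear combinations therefore give a stage $s\mapsto Z_ts_{t-4}$ with error $O(\varepsilon T\|s\|_*)$, and a stage $s\mapsto\hat D_ts_{t-4}$ with error $O(\delta T^2\|s\|_*)$.

*Regenerating the clock.* Write $Z_{t,j}=e^{4i\omega j}Z_{t-4j}=e^{i\omega t}(1+\eta_j)$, where $\eta_j=O(\delta T)$. A chain of $T+1$ stages of the first kind computes all products $\prod_{j<l}Z_{t,j}$ with $l\le T+1$. Each stage has gain $1+O(\delta T)$, so the total error is $O(\varepsilon T^2)$. One stage followed by delays supplies the individual $Z_{t,j}$. The circuit thus contains the signals

$$
C_t=\frac1T\sum_{j=0}^TZ_{t,j}-\frac1T\prod_{j=0}^TZ_{t,j}=e^{i\omega t}+O(\delta^2T^3),
$$

$$
\pi_t=\frac1T\sum_{l=0}^{T-1}\prod_{j<l}Z_{t,j}=\mathbf 1[T\mid t]+O(\delta T^2).
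$$

In $C_t$, the terms linear in the $\eta_j$ cancel because $e^{i\omega t(T+1)}=e^{i\omega t}$. This cancellation locks the clock to the exact period $T$.

*Multiplying a block.* Take $T$ consecutive groups of $|\mathcal M|$ delays. Each group receives the preceding one through the matrix $\mathbf e_a\mapsto\mathbf e_{a\sigma_t}$, using its two letter-dependent inputs. The first group receives $\pi_t\mathbf e_{\mathrm{id}}$ in the same way.

These matrices have $\ell^1$ norm one. Up to $O(\delta T^2)$, the last group therefore holds $\mathbf e_{a_{n-1}}$ at time $nT$, and zero at other times. Reading its code and summing over the delays $0,\dots,T-1$ gives

$$
B_t=[a_{\lfloor t/T\rfloor-1}]+O(\delta T^3).
$$

Pass $\mathrm{Re}(C_t/\chi)+\delta|\mathcal Q|B_t$ through an amplifier of length $L$. Its output is

$$
A_t=\cos\omega t+\delta|\mathcal Q|\;\mathbb E\,[a_{\lfloor(t-\tau)/T\rfloor-1}]+O(\delta^2T^3). \tag{9}
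$$

For $t-nT\in[0.3T,0.7T]$, the expectation equals $[a_{n-J-1}]$ up to a negligible error, by (7).

*Updating the state.* Pass $\pi_{t-T/2}$ through a second amplifier of length $L$. Its output is $g_t+O(\delta T^2)$, where $g_t=\Pr(\tau\equiv t-T/2\bmod T)$. The sequence $g$ is non-negative, has mass one per period, and is negligible outside the phases $[0.45T,0.55T]$.

For each monomial of $\Phi$, send this output through $m$ stages, each being either multiplication by $\hat D$ or four delays. Their weighted sum is

$$
I_t=g_{t-4m}\,\Phi(\hat D_t,\hat D_{t-4},\dots,\hat D_{t-4(m-1)})+O(\delta T^{2m+2}).
$$

Since $\nabla\Phi$ vanishes at $(d_n,\dots,d_n)$, for $nT\le t<(n+1)T$ this equals

$$
I_t=g_{t-4m}\big(\phi(d_n)+O(T^{-6})\big)+O(T^{-7}).
$$

Take a third amplifier, of length $3\gamma T/2$, and feed $I$ with weight one into every node of height at least $\gamma T/2$. Its output is $S_t=\sum_{j\ge1}\kappa_jI_{t-j}+O(\varepsilon)$, where

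$$
\kappa_j=\Pr\big(\gamma T/2\le\mathrm{Bin}(j-1,\gamma)<3\gamma T/2\big).
$$

This kernel has total mass $T$. It is negligibly far from one on $[0.7T,1.3T]$ and has negligible mass outside $[0.3T,1.7T]$. Thus $|S_t|\le3|\mathcal Q|$. The same bound holds at the other nodes, whose kernels are also at most one and have negligible mass beyond $1.7T$.

For $t-nT\in[0.3T,0.7T]$, the kernel captures the pulse of period $n-1$ and no other. Hence

$$
S_t=\phi(d_{n-1})+O(T^{-6})=q_{n-J-1}+O(T^{-6}). \tag{10}
$$

Set $Y=A+\delta S$. Equations (9) and (10) give (8) at time $t$.

*Initial state.* Run the error-free circuit from time $-\infty$, with $Y_t=\cos\omega t$ prescribed and all letter-dependent inputs switched off for $t<0$. With $Y$ prescribed, the circuit is a cascade of stable linear filters, so this defines its state at time zero. The invariant holds for $t<0$, since there $d_n=0$. By induction it holds at all times.

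*Readout.* Add three lines of $(J+4)T$ delays, recording $Y_{t-1}$, $\mathbf 1[\sigma_{t-1}=0]$ and $\mathbf 1[\sigma_{t-1}=1]$. Their errors are $O(\varepsilon T^2)=o(\delta)$. Negative times appear as zero in both letter lines.

At a time $t$ in period $n$, the first line determines $t\bmod T$ through $Z_t$. It then determines $d_{n-1}$, and hence $q_{n-J-2}$, by rounding. The other two lines and $\sigma_t$ supply every letter read since. This recovers the current automaton state, with tolerance far greater than $\rho$.

It remains to check Lemma 2. The first two amplifiers are fed from depth $O(T)$, which the choice of $L$ covers. The third is fed from depth $O(1)$, since depth is counted afresh after the second amplifier. There are $O(JT)$ nodes, the weights are at most $\varepsilon^{-9}$, and ordinary nodes are $O(T^{2m})$. Finally, $\max h_i=O(JT\log T)=O(\beta^{-6})$. ∎

**Corollary 1.** *On inputs of length $n$, Conv-DEER started from zero recovers all states of this layer to within $\mu/3$ in $O(\beta n+\beta^{-6})$ iterations, where $\mu$ is its margin.*

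*Proof.* Put $g(x)=f(x)-\Lambda x$ and $g(0)=0$. By homogeneity and Section 4.4, $g$ is globally $C\beta$-Lipschitz. Conv-DEER iterates

$$
x^{(i+1)}_t=\Lambda x^{(i+1)}_{t-1}+g(x^{(i)}_{t-1})+b_{\sigma_t}.
$$

Its errors satisfy $e_t^{(i+1)}\le C\beta\sum_{u<t}e_u^{(i)}$. The usual Picard induction gives $e^{(i)}_t\le2(C\beta n)^i/i!$, which is at most $2^{1-i}$ once $i\ge6C\beta n$. ∎

### 5.2 Precision Lower Bound

**Theorem 2.** *For every non-solvable automaton and every $R$, there is $\beta_0>0$ with the following property. If $0<\beta\le\beta_0$ and a plain layer of any width tracks the automaton with margin $\mu$, robustly or not, then*

$$
\mu\le\exp\Big(-\exp\big(\tfrac1{10}\sqrt{\ln(1/\beta)}\big)\Big).
$$

*Proof.* The monoid $\mathcal M$ contains a non-trivial perfect group $H$, with identity $e$. A *family* is a collection of words $(w_h)_{h\in H}$ of equal even length such that $w_h$ induces $h$. Its *spread* on $X_s$ is $\max_h\sup_{X_s}\|F_{w_h}-F_{w_e}\|$. The aim is to construct a family of spread at most $e^{-r}$, with $r$ as in Section 4.4.

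*Initial family.* Choose a non-empty word for each element of $H$, and substitute these into the words of Lemma 4 of order one. Equal letter counts give equal lengths. Appending the resulting word for $e$ makes the common length even.

Substitute this family into the words of order one once more, and append $N_1=\lceil\beta^{-1/8}\rceil$ copies of $w_e$. Write $B=\Lambda^{|w_e|}$, and let $m_1$ be the length of the words of order one. Since the letter counts agree, the constant terms in (4) differ by

$$
B^{N_1}\sum_{j}(B^{m_1-j}-I)\big(c_{w_{u_h[j]}}-c_{w_{u_e[j]}}\big)=O(1/N_1).
$$

The new family has length $O(\beta^{-1/8})$ and spread at most $\beta^{1/9}$ on $X_{s_0}$.

*Improving a family.* Suppose a family has spread at most $\eta\le\beta^{1/9}$ on $X_s$, where $s\le s_0$ and $1/s=\beta^{-o(1)}$. Using the words of order $r$, define

$$
w'_h=w_e^N\,w_{u_h[1]}\cdots w_{u_h[m]}\,w_e^N.
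$$

Assume for now that these words have length at most $\beta^{-1/2}$. Put $A=F_{w_e}$ and $E_a=F_{w_a}-A$. Fix $z\in X_{s/4}$, and let $y_j,\Psi_j$ be as in Lemma 5. Let $y'_j$ be the state after $j$ blocks of $w'_h$, and let $a_j\in H$ label the next block. Both orbits stay in $X_{s/3}$, and

$$
y'_l-y_l=\sum_{j<l}\Big[A^{l-1-j}\big(A(y'_j)+E_{a_j}(y'_j)\big)-A^{l-1-j}\big(A(y'_j)\big)\Big].
$$

At most $m$ terms are non-zero, so $\|y'_l-y_l\|\le2m\eta=o(s)$. On $X_{s/2}$, Cauchy's estimate gives $DE_a=O(\eta/s)$, and the powers of $A$ have bounded second derivatives. Expanding each term for $l=n$ yields

$$
F_{w'_h}(z)=y_n+\sum_{N\le j<N+m}\Psi_jE_{a_j}(y_j)+O(m^2\eta^2/s).
$$

By Lemma 5, each sequence $\Psi_jE_a(y_j)$ is within $O(10^{-r})$ of a polynomial of degree below $r$. By Lemma 4, the total contribution of these polynomials does not depend on $h$. The new spread on $X_{s/4}$ is therefore

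$$
O\big(m10^{-r}+m^2\eta^2/s\big)\le\max(e^{-r},\eta^{3/2}).
$$

This is again at most $\beta^{1/9}$ for small $\beta$.

*Iteration.* After $\lceil\log_{3/2}r\rceil\le3\ln r$ rounds, the spread is at most $e^{-r}$. The radius shrinks by a total factor of $r^{O(1)}=\beta^{-o(1)}$, as required. Each round multiplies the length by $n=O(r^6)\le r^7$. The final length is therefore at most

$$
O(\beta^{-1/8})\exp(21\ln^2r)=\beta^{-0.335-o(1)}\le\beta^{-1/2},
$$

which justifies every round.

Finally, choose $h\ne e$ and a word $u$ leading to an automaton state on which $h$ and $e$ differ. The words $uw_h$ and $uw_e$ lead to different automaton states, but to layer states within $e^{-r}$. ∎

The proof uses only that each $F_\sigma(z)-\Lambda z-b_\sigma$ is holomorphic and $O(\beta)$ on a complex neighbourhood of fixed radius around the bounded reachable set. It therefore also covers the input-driven LinearADPTNet of [1] with real spectrum in $[-1,1]$.

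### 5.3 Effect of Including ReLU

**Theorem 3.** *For every automaton over any finite alphabet and every $0<\beta\le1$, some ReLU layer with eigenvalues in $(0,1)$ tracks it robustly, with width polynomial in $1/\beta$ and $O(\log^2(2/\beta))$ bits.*

*Proof.* Take $\bar\sigma=0$, $Y=0$ and $\varepsilon=T^{-10}$, and write $T=2^m$. One node supplies the constant 1. All amplifiers have length $\Theta(\log^2T)$ with a sufficiently large constant. Their delay satisfies $\mathbb E\tau=o(T)$, so $\chi=\mathbb Ee^{-i\omega\tau}=1+o(1)$, where $\omega=2\pi/T$.

*Tables.* Consider $P$ bounded points $p$ in a space of constant dimension, at pairwise $\ell^1$ distance at least $4\theta$, with bounded outputs $y_p$. Two layers of delays compute

$$
\sum_py_p\Big[\big(2-\|s-p\|_1/\theta\big)_+-\big(1-\|s-p\|_1/\theta\big)_+\Big]
$$

on bounded inputs, with latency two and error $O(\varepsilon P/\theta)$. The first layer holds $\pm(s_i-p_i)$, and the second holds the two arguments in round brackets. This function equals $y_p$ within $\theta$ of $p$, and vanishes at distance $2\theta$ or more from all the points. A table therefore removes small input errors.

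*Clock.* Two amplifier outputs hold $(2+\cos\omega t,\,2+\sin\omega t)$. A table with $P=T$ and $\theta=1/T$ turns them into any bounded $T$-periodic signal, with error $O(\varepsilon T^2)$. Pass the signals $2+\mathrm{Re}(e^{i\omega t}/\chi)$ and $2+\mathrm{Im}(e^{i\omega t}/\chi)$ back through the two amplifiers. This sustains the clock with error far below $\theta$. The same table supplies all the periodic 0/1 flags used next.

*Partial products.* For $0\le j\le m$, let $a^j_n$ be the map induced by the letters at times $(n-1)2^j<t\le n2^j$. The signal $s^j$ will equal $\mathbf e_{a^j_n}$ at time $n2^j+3j$, and zero at other times. The biases write $s^0$ directly into a group of delays.

Feed $s^j$ into a *bank* of $|\mathcal M|$ nodes with eigenvalue $10^{-1/2^j}$. At time $n2^j+3j+1$, the bank holds

$$
\mathbf e_{a^j_n}+10^{-1}\mathbf e_{a^j_{n-1}}+10^{-2}\mathbf e_{a^j_{n-2}}+\cdots+O(\varepsilon T).
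$$

A table with $\theta=1/20$ reads this bank, together with a flag marking those times for which $n$ is even. Its points are $(\mathbf e_a+\mathbf e_{a'}/10,\,1)$, with outputs $\mathbf e_{a'a}$. The neglected tail has norm at most $1/90$, so the table produces $s^{j+1}$ with error $O(\varepsilon)$.

*Automaton state.* Let $q_n$ be the automaton state at time $nT$. A further bank, with eigenvalue $10^{-1/T}$, receives $\mathbf e_{q_n}$ at time $nT+3m+3$. Its contents are passed through $|\mathcal Q|$ amplifiers. At time $(n+1)T+3m+1$, ten times their output equals

$$
\mathbf e_{q_n}+10^{-1}\mathbf e_{q_{n-1}}+10^{-2}\mathbf e_{q_{n-2}}+\cdots+o(1).
$$

A table with $\theta=1/20$ reads this vector, the bank of level $m$, and a flag marking these times. The two tails total $2/90+o(1)<\theta$. The table therefore emits $\mathbf e_{q_{n+1}}$ two steps later, which closes the loop.

Initialise every node at its ideal value for a past consisting of identity maps. The error bounds above then hold for all time by induction.

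*Readout.* The clock gives $t\bmod T$. The last five entries of each bank can then be read by undoing the known decay and rounding.

The bank of level $j$ has received all blocks ending by time $t-3j-1$. Its latest block ends fewer than $2^{j+1}+3$ steps after that of level $j+1$, so at most five of its blocks cover the difference. The state bank lags level $m$ by at most one block, and $s^0_t$ gives the current letter. Composing these maps with the stored state gives the current automaton state.

The circuit has $O(T)$ nodes and depth $O(\log T)$, and its weights and node values are $O(T)$. Lemma 2 applies with $\max h_i=O(\log^2T)$. ∎

## 6 Discussion

**Motivation Revisited** The experiments in [1] obtain length extrapolation on $S_5$ and near-diagonal dynamics at different values of $\beta$. Theorem 1 shows that one plain layer can have both on two generators. By Corollary 1, the number of Conv-DEER iterations on long inputs can also be made an arbitrarily small fraction of the sequence length.

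**Non-Linearity and Precision Trade-Off** For $S_5$ on two generators, let $\mu^*(\beta)$ be the supremum of the margins of plain layers of all widths. For small $\beta$, Theorems 1 and 2 give

$$
\exp\big(\tfrac1{10}\sqrt{\ln(1/\beta)}\big)\ \le\ \ln\frac1{\mu^*(\beta)}\ \le\ O(\beta^{-6}).
$$

Thus $\mu^*$ is positive for every such $\beta$, yet it is $O(\beta^j)$ for every $j$. In this sense, non-solvable state tracking is a non-perturbative capability of ADPTNet.

**Role of the Activation** A ReLU remains non-linear on arbitrarily small signals. Each stage of a ReLU circuit therefore costs only $O(\log(1/\beta))$ additional bits. Since $\exp(\frac1{10}\sqrt{\ln(1/\beta)})$ outgrows every power of $\log(1/\beta)$, Theorems 2 and 3 show that no increase in width can give a plain layer the same advantage.

## 7 Future Work

**Limitations** The results are asymptotic statements about representation. The threshold $\beta_0$ is far below practical values, so the separation agrees with the ablation in [1] without explaining its numbers. Nothing is claimed about learning or about linear readouts. The constructions include eigenvalues close to zero, as do the masked spectra in [1], so the lower Lyapunov bound of that paper does not apply to them.

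**Tighter Bounds** The upper and lower bounds for plain layers do not match. It remains open whether a number of bits polynomial in $1/\beta$ is necessary. Theorem 2 also does not cover complex spectra, rotary inputs, or states that approach the origin.

**Larger Alphabets** Theorem 1 assigns one letter to $K$ and one to $V$. Larger alphabets can be encoded in binary at the cost of several steps per letter. Whether a weakly coupled plain layer can read all 120 elements of $S_5$ at one step per letter remains open.
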